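\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\p}{\mathbf p}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\ell^*}

\title{Multi-Player Bandits at the Centralized Rate,\\ Without Communication or Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic bandit problem with $K$ arms and $m$ cooperating players who share randomness, cannot communicate, and must never pull the same arm. Bubeck, Budzinski and Sellke obtained regret $\tilde O(mK^{11/2}\sqrt T)$ in this model. We obtain $\tilde O(m^{o(1)}\sqrt{mKT})$ for all $m\le K$. When $K\ge 2m$, this matches the lower bound for a central controller who sees every reward, up to the subpolynomial factor. Our players imitate an ideal allocation procedure that runs on two random hierarchies of arms. Each player learns only the small part of this procedure that concerns it.
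\end{abstract}

\section{Introduction}

There are $m$ players and $K\ge m$ arms, with unknown means $\p=(p_1,\dots,p_K)\in[0,1]^K$. In each round $t\le T$, every player $X\in[m]$ pulls an arm $i_t^X$ and sees only the reward of that arm. Rewards are Bernoulli variables, independent across arms and rounds. The players know $m,K,T$ and their own labels. They share randomness that is independent of $\p$, but they cannot exchange information. A \emph{collision} occurs when two players pull the same arm in the same round. With $S^*$ a set of $m$ best arms, the regret is
\[
R_T=T\sum_{i\in S^*}p_i-\sum_{t\le T}\sum_{X\le m}p_{i_t^X}.
\]

Bubeck, Budzinski and Sellke \cite{BBS} showed that the players can avoid all collisions while keeping the regret $O(mK^{11/2}\sqrt{T\log T})$. A central controller, who pulls $m$ distinct arms per round and sees all their rewards, achieves $O(\sqrt{mKT})$ \cite{ABL}. Each player sees only a fraction $1/m$ of the controller's data, so one might expect a loss polynomial in $m$. We show that there is none.

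\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that for all $m\le K$ and $T$, some strategy with shared randomness satisfies, for every $\p\in[0,1]^K$,
\[
\E[R_T]\le C\,e^{C\sqrt{\log m}}\,\log^C(3KT)\,\sqrt{mKT}.
\]
Moreover, with probability at least $1-\frac1T$ over the rewards and the shared randomness, no collision occurs.
\end{thm}

\begin{prop}\label{prop:lower}
If $K\ge2m$, every central controller has expected regret $\Omega(\min(mT,\sqrt{mKT}))$ on some instance.
\end{prop}

Thus for $K\ge 2m$ the exponents of $m$, $K$ and $T$ in Theorem~\ref{thm:main} are all optimal. For $K=2m$, the dependence on $K$ drops from $K^{13/2}$ to $K^{1+o(1)}$. Since there are no collisions, the theorem holds whatever reward or feedback a collision would produce. The constant $C$ is very large, and we do not address running time. We also do not claim optimality when $K-m=o(m)$.

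\paragraph{Related works.}
Decentralized multi-player bandits go back to \cite{LZ,AMTS}. The first collision-free strategy with $\sqrt T$ regret, for two players and three arms, is in \cite{BB}. The general case is in \cite{BBS}, which is the work closest to ours. The survey \cite{BP} points to the factor $mK^{11/2}$ as its drawback. Liu and Sellke \cite{LS} determined the gap-dependent trade-offs in this model, up to polynomial factors in $K$.

When collisions are allowed and return zero reward, they carry information \cite{LM,HCT,PBJ}. Gan \cite{Gan} recently used this to get regret $\tilde O(m^{3/2}\sqrt{KT})$, even for adversarial rewards and without shared randomness. Proposition~\ref{prop:lower} is essentially known \cite{ABL,LKLS}. We include a short proof that covers all $K\ge2m$.

We borrow two ideas from \cite{BB,BBS}: random decision boundaries, and safety margins that widen along a chain of decisions. Ranking by perturbed means is as in \cite{KV}, and correcting imbalances scale by scale is as in \cite{AKT}. Matchings that react little to changes of their input are studied in \cite{BKPTW,VY}. We prove the version that we need.

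\paragraph{Paper organization.}
Section~\ref{sec:ideal} builds an allocation procedure that has access to $\p$. Section~\ref{sec:est} shows how to imitate it from suitable estimates. Section~\ref{sec:bandit} obtains these estimates from bandit feedback and concludes.

\paragraph{High level overview of our strategy.}
Think of $K=2m$ and let $\eps=T^{-1/2}$. Each player may lose about $\eps$ per round. We put the arms in a random hierarchy of blocks. A block with $n$ players has a surplus or deficit of about $\sqrt n$ good arms. So when blocks merge, only about $\sqrt n$ players have to move. The ideal procedure ranks the arms of each block by randomly perturbed means, and gradually reduces the perturbation. Blocks merge when few of their arms remain near the threshold.

A real player makes its ideal move only if that move, and all the moves it depends on, would survive the estimation errors. Otherwise it stays put. A move made at perturbation scale $\eta$ fails with probability about $\eps\sqrt n/\eta$, and then costs about $\eta$. The total is $\eps n$ per block, as required.

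To sample an occupied arm, a player needs its occupant to step aside to an unoccupied arm near the threshold. This is affordable as long as $\eta\ge\eps n$, and the first stage of the procedure stops there. A second stage finishes the work on a second hierarchy, which cuts across the first. Its blocks are much better balanced for their size, so each arm has to be examined by far fewer players.

\section{An ideal allocation}\label{sec:ideal}

\subsection{Notation and two trees}

Assume $m<K$. Let $\kappa=K/m$ and $\Lambda=\lceil C_0\log(3KT)\rceil$ for a large constant $C_0$. Let $B$ be the least power of $16$ above $\max(\Lambda^{10},2^{\sqrt{\log_2m}})$. Put $\rho=B^{100}$ and $n_\ell=B^{2\ell}$. Let $L$ be the least even integer with $L\ge10$ and $n_L\ge m$. Then $n_L\le B^{20}m$ and $2^{L+1}\le\rho$.

We write $x\lesssim y$ when $x\le B^Cy$ for an absolute constant $C$. Our goal is therefore $\E R_T\lesssim\sqrt{mKT}$, and sums of $\lesssim1$ terms will be absorbed without comment. The notation $O(\cdot)$ hides only absolute constants.

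We write $z_{(j)}$ for the $j$-th largest entry of a family $z$. It is $+\infty$ if $j\le0$, and $-\infty$ if $j$ exceeds the size of the family. Let
\[
\theta=\tfrac12(p_{(m)}+p_{(m+1)}),\qquad G(W)=p_{(m-W)}-p_{(m+1+W)}.
\]
Arm $i$ is \emph{$r$-central} if $|p_i-\theta|\le r$. A subset of a set $u$ of arms is \emph{$r$-correct} if it differs from $S^*\cap u$ only in $r$-central arms.

Each arm receives an independent uniform \emph{address} $(\alpha_1,\beta_1,\dots,\alpha_L,\beta_L)\in[B]^{2L}$. The addresses are the leaves of two trees.
\begin{itemize}
\item A \emph{coarse node of level} $\ell\in\{0,\dots,L\}$ fixes all digits of index greater than $\ell$.
\item A \emph{fine node of height} $h\in\{0,4,8,\dots,2L\}$ fixes all but the first $h$ digits of the list $\alpha_1,\dots,\alpha_L,\beta_L,\dots,\beta_1$.
\end{itemize}
Above each root we add a copy of it, called the \emph{top}, of level $L+1$ or height $2L+4$. We identify a node $u$ with its set of arms. We write $u^+$ for its parent and $\phi_u$ for the fraction of addresses that it contains.

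The \emph{temperatures} are $\eta_s=(KT\rho)^{100}\rho^{-s}$ for $0\le s\le\bar s$, where $\bar s$ is least with $\eta_{\bar s}\le 1/(T\rho^4)$. We also refer to the index $s$ as a temperature. A family of \emph{keys} at temperature $\eta$ is $z_i=p_i+\eta\xi_i$ for $i\in[K]$, where the $\xi_i$ are independent with Laplace density $e^{-|x|}/2$. All this randomness is shared.

We work on a good event $\Omega$ of probability at least $1-(KT)^{-2}$, and restrict all expectations to it. It includes the following events, and a few more that we add later.
\begin{itemize}
\item[($\Omega1$)] All Laplace variables are at most $\Lambda$ in absolute value.
\item[($\Omega2$)] We have $\big||E\cap u|-\phi_u|E|\big|\le\sqrt{\Lambda\phi_u|E|}+\Lambda$ for every node $u$ and every set $E$ among the following: $[m]$, the intervals of ranks of $\p$, the sets $\{z>y\}\triangle S^*$, and the sets $H_k$ defined below. These sets do not depend on the addresses.
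\item[($\Omega3$)] For every node $u$, family of keys and real $y$, put $\Phi(y)=\sum_{i\in u}e^{-|y-p_i|/\eta}$. At least $\Phi(y)/20-\Lambda$ keys of $u$ lie in $(y,y+\eta)$. For $r\le\eta$, at most $O(\Phi(y)r/\eta+\Lambda)$ lie within $r$ of $y$. At most $O(\Phi(y)+\Lambda)$ arms of $u$ have $y$ between $p_i$ and $z_i$.
\end{itemize}
These follow from Chernoff bounds and a union bound, with $y$ and $r$ on a grid of mesh $\eta/K$.

\begin{lem}\label{lem:thin}
Let $u$ be a node, $\omega\ge B$ and $W=\omega/\phi_u$. Let $M$ satisfy $\big|M-|S^*\cap u|\big|\le\omega/10$.
\begin{enumerate}
\item The $(M-\omega)$-th largest mean in $u$ lies in $[p_{(m-W/2)},p_{(m-2W)}]$. The $(M+1+\omega)$-th lies in $[p_{(m+1+2W)},p_{(m+1+W/2)}]$.
\item Suppose that $G(W/2)\ge3\Lambda\eta$, in which case we call $u$ \emph{$\omega$-thin} at $\eta$. Take keys at temperature $\eta$, and $y$ within $5\eta$ of the interval $I=[z_{(M+1+\omega)},z_{(M-\omega)}]$, with ranks taken in $u$. Then $\Phi(y)=O(\omega)$, and $O(\omega r/\eta+\Lambda)$ keys of $u$ lie within $r\le\eta$ of $y$. The set $\{z>y\}$ differs from $S^*$ in $O(\omega)$ arms of $u$, and in $O(W)$ arms overall.
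\end{enumerate}
\end{lem}

\begin{proof}
The first item is ($\Omega2$) for intervals of ranks. In the second, the first item and ($\Omega1$) show that $I$ has length at least $\eta$. Its interior contains at most $2\omega$ keys. So ($\Omega3$) gives $\Phi=O(\omega)$ at a point within $7\eta$ of $y$. As $\log\Phi$ is $1/\eta$-Lipschitz, $\Phi(y)=O(\omega)$.

By ($\Omega3$) again, $\{z>y\}\cap u$ has $M\pm O(\omega)$ elements and differs from $\{p>y\}\cap u$ in $O(\omega)$ arms. The latter set and $S^*\cap u$ are nested, which gives the bound in $u$. The overall bound then follows from ($\Omega2$).
\end{proof}

\subsection{Running a stage}

A stage uses one of the two trees and starts from a set $A$ of $m$ occupied arms. Let $M_u=|A\cap u|$. The \emph{generation} of a node is its distance to the leaves. For each generation and each $s\ge1$, we draw two fresh families of keys at temperature $\eta_s$, one for cuts and one for tests.
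\begin{itemize}
\item The \emph{cut} $(u,s)$ is the set of the $M_u$ arms of $u$ with the largest keys. Its \emph{threshold} $\tau$ is the midpoint of $z_{(M_u)}$ and $z_{(M_u+1)}$.
\item The \emph{test} $(u,s)$ passes if
\[
\Delta:=z_{(M_u-w_u)}-z_{(M_u+1+w_u)}\ge(c_j+\zeta)\eta_s.
\]
Here $j$ is the generation of $u$, $c_j=10\Lambda(j+1)$, and $\zeta$ is a fresh Laplace variable. The width $w_u$ is given below, and is $0$ at the top. Tests with $s=0$ fail.
\end{itemize}

A \emph{step} is a pair (temperature, generation below the top), and steps are taken in lexicographic order. A node $u$ \emph{fires} at $s$ if the test $(u,s)$ passes and the test $(u^+,s-1)$ fails. Its \emph{new set} is then the cut $(u,s)$. Its \emph{previous set} is the cut $(u,s-1)$ if the test $(u,s-1)$ passes. Otherwise it is the union of the cuts of its children at $s$, or $A\cap u$ for a leaf.

The \emph{sources} are the arms in the previous set but not the new one. The \emph{targets} are the arms in the new set but not the previous one. We match sources to targets greedily, along a fresh uniformly random order of all pairs of arms. Each matched pair is a \emph{move}: the player on the source goes to the target.

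Call the tests \emph{monotone} if a passing test $(u,s)$ forces the test $(u,s+1)$ and the tests of the children of $u$ at $s$ to pass. In that case the previous set is exactly the occupied part of $u$ before the step. Every move then goes to an unoccupied arm.

There will be two stages. We number all their steps $k=1,\dots,D$, where $D\le\Lambda^2$.

\subsection{The first stage}

The first stage uses the coarse tree. Player $X$ starts on arm $X$, and $w_u=B^{\ell+3}$ at level $\ell\le L$. Put $W_\ell=w_u/\phi_u=B^{2L-\ell+3}$ and $W_{L+1}=0$. By ($\Omega2$), we have $\big|M_u-|S^*\cap u|\big|\le B^{\ell+1}$. Lemma~\ref{lem:thin}, with $\omega=w_u$ and with $\omega=B^{\ell+2}/4$, gives
\begin{gather}
G(W_\ell/2)-2\Lambda\eta_s\le\Delta\le G(2W_\ell)+2\Lambda\eta_s,\label{eq:delta}\\
\text{the means of ranks $M_u$ and $M_u+1$ in $u$ are within $G(W_{\ell+1}/2)$ of $\theta$.}\label{eq:central}
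\end{gather}
A test \emph{almost passes}, or \emph{almost fails}, if it would do so after changing $\Delta$ by at most $\eta_s$. We define \emph{almost fires} in the same way.

\begin{lem}\label{lem:first}
Let $u$ have level $\ell$.
\begin{enumerate}
\item If the test $(u,s)$ almost passes, then $G(2W_\ell)\ge6\Lambda\eta_s$. Moreover, no test of a lower level at $s'\ge s$ almost fails, and neither does a test of $u$ at $s'>s$. In particular the tests are monotone.
\item For each step $k$ of level $\ell$, there is a set $H_k$ of $\lesssim m/B^\ell$ arms, independent of the addresses, with the following property. Suppose that $u$ almost fires at this step, at temperature $s$. Then every subset of $u$ between $\{z>\tau+\eta_s\}$ and $\{z>\tau-\eta_s\}$ is $2B\eta_{s-1}$-correct and agrees with $S^*$ outside $H_k$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:delta}, almost passing implies $G(2W_\ell)\ge(c_\ell-4\Lambda)\eta_s$. Likewise, almost failing implies $G(W_\ell/2)\le(c_\ell+4\Lambda)\eta_s\le B\eta_s$. For lower levels, use $2W_\ell\le W_{\ell-1}/2$ and $c_\ell-c_{\ell-1}=10\Lambda$. For $u$ itself, the gap between the two means involved is at least $6\Lambda\eta_s$, far above the cutoff at any later temperature.

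In the second item, correctness follows from \eqref{eq:central} and ($\Omega1$). Let $H_k$ be the union of those sets $\{z>y\}\triangle S^*$ that have at most $BW_\ell$ elements. The sets $\{z>y\}$ are nested, so $|H_k|\le2BW_\ell$. Since $u$ is $4w_u$-thin, Lemma~\ref{lem:thin} applies.
\end{proof}

Now fix an accuracy $\eps\in[1/(2\sqrt T),\rho^{20}]$. Let $s_\ell$ be the largest $s$ with $\eta_s\ge\rho^2\eps n_\ell$. We truncate the first stage by keeping the steps of level $\ell$ only for $s\le s_\ell$. Let $S_1$ be the set occupied at the end.

The \emph{final node} of a leaf is its highest ancestor, of some level $\ell\le L$, that passes its test at $s_\ell$. Inside a final node, $S_1$ is the last cut at which that node fired. Define the deterministic quantities
\[
\ls=\max\{\ell\le L:\ G(W_\ell/2)\ge(c_\ell+5\Lambda)\eta_{s_\ell}\},\qquad
\lambda=\eps n_{\ls},\qquad x_h=B^{(h-\ls)_+/2}.
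\]

\begin{lem}\label{lem:balance}
Final nodes have level $\ls$ or $\ls+1$, and $S_1$ is $\rho^5\lambda$-correct. After adding an event to $\Omega$, every fine node $F$ of height $h$ satisfies
\[
\big||S_1\cap F|-|S^*\cap F|\big|\le B^2x_h.
\]
\end{lem}

\begin{proof}
By \eqref{eq:delta}, no node of level $\ls$ almost fails at $s_{\ls}$. If a node of level $\ell\ge\ls+2$ almost passed at $s_\ell$, then $\ls+1$ would satisfy the inequality that defines $\ls$.

A final node of level $\ell<L$ last fires at some $s\ge s_{\ell+1}$. The root, if it is final, either last fires at $s_L$ or stops because the top passes. In the latter case $S_1=S^*$. Correctness now follows from Lemma~\ref{lem:first}.

For the last claim, reveal the Laplace variables of the first stage. Then reveal the addresses from the highest level down. Stop at a node when its level $\ell$ equals $\ls$, or when it passes at $s_\ell$. This determines the final nodes and $S_1$, and the remaining digits are still independent and uniform. Let $q_i$ be the conditional probability that $i\in F$. It is constant on each final node.

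A final node $u$ contains $O(\phi_uW_{\ls})$ arms of $S_1\triangle S^*$. So the conditional variance of $|S_1\cap F|-|S^*\cap F|$ is $O(\phi_FW_{\ls})=O(B^{h-\ls+3})$. No player has left its final node, so the conditional mean is
\[
Y=\sum_i\sigma_i(q_i-\phi_F),\qquad \sigma=\mathbf 1_{[m]}-\mathbf 1_{S^*}.
\]
Let $q_i'$ be the probability that $i\in F$ given its node of level $\ls$. Then $Y$ is the conditional expectation of $Y'=\sum_i\sigma_i(q_i'-\phi_F)$, which is a sum of independent centered terms.

If $h\ge2L-\ls$, then $Y'=0$. Otherwise $F$ fixes $\beta_1,\dots,\beta_{\ls}$, so $q_i'\le B^{-\ls}$ and $\mathrm{Var}(Y')\le2m\phi_FB^{-\ls}\le2B^{h-\ls}$. By Jensen's inequality, the exponential moments of $Y$ are at most those of $Y'$. Two applications of Bernstein's inequality bound the total deviation by $O(\sqrt{\Lambda B^{h-\ls+3}}+\Lambda)\le B^2x_h$.
\end{proof}

\subsection{The second stage}

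The second stage uses the fine tree and starts from $S_1$. For a fine node $F$ of height $h$, let $\ell(F)$ be the level of the final node of its first leaf. Below the top, the width $w_F$ is drawn once, uniformly among the integers of $[w,2w]$, where $w=B^{(h-\ell(F))_+/2+6}$. We make two changes to the general rules.
\begin{itemize}
\item If $h<\ell(F)+10$, we call $F$ \emph{low}. Its tests pass for all $s\ge1$. For $s<s_{\ell(F)}$, its cut is replaced by $S_1\cap F$.
\item Otherwise $F$ is \emph{high}. Its tests fail for $s<s_{\min(\ell(F)+1,L)}$.
\end{itemize}

\begin{lem}\label{lem:second}
In the second stage the tests are monotone, and the following hold.
\begin{enumerate}
\item Moves occur only at heights $h\ge\ls+6$ and temperatures $\eta\le\rho^4\lambda$. Their endpoints are $2\rho^5\lambda$-central, and also $r$-central for some $r\lesssim\eta$.
\item A node that fires with an unreplaced cut is $\omega$-thin for some $\omega\lesssim x_h$. That cut agrees with $S^*$ outside a set $H_k$ of $\lesssim m/(x_hB^{\ls})$ arms, independent of the addresses.
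\item The final allocation has regret $\lesssim m\eps$ per round.
\end{enumerate}
\end{lem}

\begin{proof}
For a high node, put $W_F=w_F/\phi_F$. This width shrinks by a factor of at least $B$ from a high node to its parent, and $2W_F\le B^{2L-\ls+2}/2$. By Lemma~\ref{lem:balance}, Lemma~\ref{lem:thin} applies. It gives the analogue of \eqref{eq:delta} for high nodes, and that of \eqref{eq:central} for their children.

If a high test passes at $s$, then $G(2W_F)\ge6\Lambda\eta_s$. When $\ls<L$, the maximality of $\ls$ then forces $s\ge s_{\ls+1}$. So in all cases $s\ge s_{\min(\ls+1,L)}$, and no test is forced to fail at $s$. Children of low nodes are low. Monotonicity now follows as in Lemma~\ref{lem:first}.

A child of a low node fires only at $s=1$, where its cut is replaced. This gives the ranges of $h$ and $\eta$. Since $S_1$ is $\rho^5\lambda$-correct and $M_F=|S_1\cap F|$, every cut that is used is $2\rho^5\lambda$-correct. If $F$ fires at $s$ and the failure of $(F^+,s-1)$ was not forced, its cut is also $2B\eta_{s-1}$-correct, unless it is replaced. In the forced and replaced cases we have $\eta_s\ge\lambda$. This proves the first item. It also proves the third, because $\eta_{\bar s}\le\eps$ and because the occupied set is $S^*$ once the top passes.

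A high node that fires is $4w_F$-thin. For a low node with an unreplaced cut, $G(2W_{\ell(F)})\ge6\Lambda\eta_s$ by Lemma~\ref{lem:first}. So it is $\omega$-thin for some $\omega\lesssim1$. We define $H_k$ as in Lemma~\ref{lem:first}.
\end{proof}

\section{Playing from estimates}\label{sec:est}

\subsection{Scenarios and clear moves}

For later use, we also define in the first stage the \emph{wide cut} $(u,s)$. It uses the same keys as the cut, but selects $M_u+1$ arms and has its own threshold. A \emph{decision} is a test, cut or wide cut of the first stage. The \emph{level} of a test is that of $u$, while the level of either cut is that of $u^+$. A decision is \emph{inside} a coarse node $U$ if $u\subseteq U$ and its level is at most that of $U$.

Each decision gives every arm $i\in u$ a \emph{margin} $\mu_i$.
\begin{itemize}
\item A test has margin $\mu=|\Delta-(c_j+\zeta)\eta_s|$. Then $\mu_i$ is the maximum of $\mu$ and the distance from $z_i$ to the nearer of the two order statistics in $\Delta$.
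\item For either cut, $\mu_i=\max(|z_i-\tau|,d/B)$. Here $d$ is the largest margin of a test that prevents $u$ from firing at $s$, and $d=0$ if $u$ fires.
\end{itemize}
We add to $\Omega$ that all margins with $s\le3$ exceed $K\rho^{30}$. This holds with high probability because $\eta_3$ is very large.

\begin{defn}
Let $r(g,j)=\eps B^{2\max(g,j)-j-3}$. Fix a \emph{grade} $g$ and a \emph{slack} $a\le B/4$. Consider a decision of level $j$ with $s\le s_{\max(g,j)}+2$. Its outcome (for a test), or the membership of arm $i$ (for a cut), is \emph{doubtful} if $\mu$, respectively $\mu_i$, is at most $a\,r(g,j)$. A \emph{$(g,a)$-scenario} changes the doubtful outcomes and memberships arbitrarily. It then computes the moves by the rules of Section~\ref{sec:ideal}, with the same random orders.
\end{defn}

A test that passes or fails in a scenario almost does so in truth. Hence Lemma~\ref{lem:first} and the first sentence of Lemma~\ref{lem:balance} apply to all scenarios. In particular, a scenario only uses the cuts of nodes that fire in it.

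An estimate $\hat\p$ \emph{resolves} a decision to radius $r$ if
\[
|\hat p_i-p_i|\le\max(r,\mu_i)/B^2\qquad\text{for all }i\in u.
\]
For a cut, we also require that the two tests governing its firing be resolved to radius $Br$.

\begin{lem}\label{lem:sandwich}
If a decision is resolved to radius $r$, the margins computed from $\hat\p$ satisfy $|\hat\mu_i-\mu_i|\le\max(r,\mu_i)/B$. Suppose that the decisions under consideration are resolved to the radii $r(g,j)$, and that $a\ge2$. Then the estimated scenarios of slack $a$ include the true ones of slack $a-1$, and are included in those of slack $a+1$.
\end{lem}

\begin{proof}
A key at distance $t$ from one of the two relevant order statistics has $\mu_i\le t+\min_{i'}\mu_{i'}$. So each of these order statistics is estimated within $2\max(r,\min_{i'}\mu_{i'})/B^2$. This gives the first claim. Anything not estimated to be doubtful is either estimated correctly, or belongs to a cut that is prevented from firing and is therefore unused.
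\end{proof}

The \emph{past} of a pair $(i,k)$, made of an arm and a step, is the smallest set of pairs that contains it and has the following property. With $(i',k')$ it contains $(i',k'-1)$, and also $(i'',k'-1)$ if step $k'$ has a move between $i'$ and $i''$. We regard these moves as part of the past. The past of a move is the past of its source at its step.

\begin{defn}
A first-stage move at level $\ell$ has grade $g=\lceil\ell/2\rceil$. It is \emph{$a$-clear} if it occurs, with the same past, in all $(g,a)$-scenarios. Here we count only the moves made by its own node and by descendants of that node.

A second-stage move in a node $F$ of height $h$ has grade and radius
\[
g=\lceil(h+\ell(F))/4\rceil,\qquad r_F=\eps B^{(h+3\ell(F))/4}.
\]
Its scenarios consist of a $(g,a)$-scenario, followed by the second stage run on any $\p'$ with $\|\p'-\p\|_\infty\le ar_F$. Let $e(v)$ be the number of arms of $v$ whose membership in $S_1$ depends on the scenario. The move is \emph{$a$-clear} if the following hold.
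\begin{enumerate}
\item[(i)] We have $h\le3\ell(F)-8$, and the temperature is at least $B^2r_F$.
\item[(ii)] The value $\ell(F)$, the move and its past are the same in all scenarios. Here we count all first-stage moves, and the second-stage moves of $F$ and its descendants.
\item[(iii)] For each second-stage move of this past, made in a node $F'$, every fine node $v\subseteq F'$ containing its source has $e(v)\le B^{(h(v)-\ell(F'))_+/2}$.
\end{enumerate}
\end{defn}

Note that (i) implies $g\le\ell(F)-2<\ls$. Grades and radii can only decrease as we go back through a past. Hence all moves in the past of an $a$-clear move are $a$-clear. The endpoints of a move lie in the sets $H_k$ of its new and previous sets, so
\begin{equation}\label{eq:count}
\text{there are $\lesssim m/n_g$ moves of grade $g$.}
\end{equation}

A \emph{run} is a set of moves that are actually performed. We will arrange two properties. First, a player performs a move of step $k$ only if it estimates it to be $3k$-clear, from estimates to which Lemma~\ref{lem:sandwich} applies. Second, the player on the source of a $(3k+1)$-clear move has such estimates, and so performs it.

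\begin{lem}\label{lem:safe}
Such a run contains every $(3k+1)$-clear move of step $k$, and contains the past of each of its moves. Any set of moves with the latter property keeps the players on distinct arms.
\end{lem}

\begin{proof}
We use induction on $k$. The earlier moves in the past of a $(3k-1)$-clear move are $(3k'+1)$-clear at their own steps $k'<k$, so they were performed. In particular the source is occupied. This gives the first two claims. For the last one, the performed moves touching a given arm form an initial segment of its ideal sequence of alternating arrivals and departures.
\end{proof}

\subsection{The cost of unclear moves}

The \emph{plan} consists of the addresses, widths and random orders, together with the outcomes of all tests and cuts. This includes wide cuts and unused cuts. The plan determines all the moves.

\begin{lem}\label{lem:gap}
Let $r\le\eta$. Given the plan, a test at temperature $\eta$ has margin at most $r$ with probability $O(r/\eta)$. For a cut or wide cut in an $\omega$-thin node, the conditional expectation of the number of keys within $r$ of $\tau$ is $\lesssim\omega r/\eta$.
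\end{lem}

\begin{proof}
The rest of the plan depends on the randomness of a test or cut only through its outcome. The first claim holds because the Laplace law has hazard rate at most $1$.

For a cut, condition also on the unselected keys, and let $y$ be the largest of them. The selected keys are then independent, each conditioned to exceed $y$. Key $i$ lies in $(y,y+2r]$ with probability $O(r/\eta)\min(1,e^{(y-p_i)/\eta})$. By ($\Omega3$) and Lemma~\ref{lem:thin}, these probabilities sum to $O(\omega r/\eta)$ whenever the conditioning is compatible with $\Omega$. If no key lies there, none is within $r$ of $\tau$. Otherwise at most $O(\omega r/\eta+\Lambda)$ are. For a wide cut, we condition on the selected keys and argue symmetrically.
\end{proof}

In particular, given the plan, a decision of level $j\le g$ at temperature $\eta$ contains anything doubtful with probability
\begin{equation}\label{eq:far}
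\lesssim B^jr(g,j)/\eta\le\eps n_g/\eta.
\end{equation}

\begin{lem}\label{lem:greedy}
Consider a family of inputs to the greedy matching that agree outside a set of $e$ vertices. Suppose that one of them has as many sources as targets. Then the expected number of vertices whose fate is not the same for all these inputs is $O(e\log K)$.
\end{lem}

\begin{proof}
Label each vertex present, absent or unsure, and scan the pairs in order. Two present vertices are matched and become absent. When an unsure vertex meets a present one, the first becomes absent and the second becomes unsure. Other pairs change nothing. These labels are correct for all inputs, and there are never more than $e$ unsure vertices. So it suffices to count the changes of the second kind.

Suppose that $x$ sources and $y$ targets are present. The balanced input shows that $|x-y|\le e$. The next pair that changes a label is uniform among such pairs. It is therefore of the second kind with probability at most $e/\min(x,y)$, which is at most $2e/(x+y-e)$ when $x+y>e$. Every change decreases $x+y$, and we sum over its values.
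\end{proof}

Call a step \emph{live} if it is a first-stage step with $s\le s_{\ls}$, or a second-stage step with $\eta_s\le\rho^4\lambda$. No scenario has moves at other steps. Suppose that we \emph{mark} some pairs $(i,k)$ with $k$ live. The \emph{cost} of the marking is the sum of the temperatures of the moves whose past contains a marked pair.

\begin{lem}\label{lem:account}
\begin{enumerate}
\item[(a)] Marking one pair at temperature $\eta$ costs $\lesssim\eta$.
\item[(b)] Suppose that, given the plan, each pair at temperature $\eta$ is marked with probability $\lesssim\eps n_g/\eta$. Then the moves of grade $g$ contribute $\lesssim m\eps$ to the expected cost.
\end{enumerate}
\end{lem}

\begin{proof}
Between live steps at temperatures $\eta$ and $\eta'$ there are at most $(L+1)(\log_\rho(\eta/\eta')+O(1))$ live steps. The number of arms reached at most doubles at each of them, in either direction of time. Since $2^{L+1}\le\rho$, this number is $\lesssim\eta/\eta'$. Item (a) follows. In (b), a move at temperature $\eta'$ is affected with probability $\lesssim\eps n_g/\eta'$, and we apply \eqref{eq:count}.
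\end{proof}

\begin{prop}\label{prop:cost}
The temperatures of the moves that are not $(3D+1)$-clear have expected sum $\lesssim m\eps$. Consequently, the allocation at the end of a run has expected regret $\lesssim m\eps$ per round.
\end{prop}

\begin{proof}
A move at temperature $\eta$ changes the player's mean by $\lesssim\eta$. So the second claim follows from the first and Lemma~\ref{lem:second}. Fix the grade $g$ of the moves considered, and in the second stage their height $h$ and radius $r$. Moves that violate (i) have $\eta\lesssim\eps n_g$, and are covered by \eqref{eq:count}. For the other moves, we account for every pair whose fate depends on the scenario.

\emph{First-stage steps.} What happens in a node at one step depends on $\lesssim1$ decisions. Their levels are within $1$ of the level of the node. Only levels $j\le2g+2$ matter, and for these $r(g,j)\lesssim\eps n_g$. If one of the tests is doubtful, or one of the cuts of level $j\le g$ is, we mark the whole node. Lemma~\ref{lem:gap} and \eqref{eq:far} allow us to use Lemma~\ref{lem:account}(b).

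For $j>g$, the expected total number of doubtful memberships is
\[
\lesssim\frac m{n_j}\cdot\frac{B^jr(g,j)}{\eta}\le\frac{m\eps}{\eta}.
\]
We mark the arms whose fate they affect, and use Lemma~\ref{lem:greedy} and Lemma~\ref{lem:account}(a).

\emph{The set $S_1$.} It is determined by decisions of level $\ls+O(1)$ and temperature at least $\lambda$, whose radii are $\lesssim\eps B^{\ls}$. A doubtful test among them affects $\lesssim B^{\ls}$ arms, by Lemma~\ref{lem:first} and ($\Omega2$). Lemma~\ref{lem:gap} therefore gives
\begin{equation}\label{eq:e}
\E\,e([K])\lesssim m\eps/\lambda.
\end{equation}

\emph{Second-stage steps.} Let $v$ be a fine node of height $h'\le h$. To \emph{give up} $v$ is to count as unclear every move of height at least $h'$ whose past meets $v$ during the second stage. Such a past contains a move of height at least $h'$ with an endpoint in $v$. By ($\Omega2$) for the sets $H_k$, there are $\lesssim x_{h'}$ moves of this last kind. So giving up $v$ costs $\lesssim\lambda x_{h'}$.

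We give up $v$ whenever $e(v^+)>x_{h'}/B$. By \eqref{eq:e}, this costs $\lesssim m\eps$ in total, and it takes care of (iii). For a live step in a remaining node $v$, there are three cases.

First, one of the values $\ell(\cdot)$ used at this step may be doubtful, or one of the tests used may have margin at most $2ar$. Given the plan, this has probability $\lesssim\eps n_g/\eta$. We mark $v$ and use Lemma~\ref{lem:account}(b).

Second, a test may still change in some scenario. View its statistic as a nondecreasing function $\Delta(w)$ of the width, and let $e=e(v^+)$. In every scenario the statistic lies in $[\Delta(w-e)-2ar,\Delta(w+e)+2ar]$. So $\Delta$ crosses one of two fixed values between $w-e$ and $w+e$. Since the width is uniform, this has probability $\lesssim e/x_{h'}$. We give up $v$, and \eqref{eq:e} again bounds the cost.

Third, only the cuts may change. If $e(v)=0$, the uncertain arms have keys within $2ar$ of a threshold. Their conditional expected number is $\lesssim x_{h'}r/\eta$. If $e(v)\ge1$, there are $\lesssim e(v)+x_{h'}r/\eta$ uncertain arms, by Lemma~\ref{lem:thin}. Recall that $r\lesssim\eps B^{\ls}\sqrt{x_h}$ and $n_g\ge x_hB^{\ls}$.
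\begin{itemize}
\item If $x_{h'}\ge\sqrt{x_h}$, the terms $x_{h'}r/\eta$ sum over $v$ to $\lesssim m\eps/\eta$. We use Lemma~\ref{lem:greedy}, Lemma~\ref{lem:account}(a) and \eqref{eq:e}.
\item If $x_{h'}<\sqrt{x_h}$, then $x_{h'}r/\eta\lesssim\eps n_g/\eta$. Lemma~\ref{lem:account}(b) handles the case $e(v)=0$, and handles every case if $\eps n_g\ge\eta$. In the remaining case there are $\lesssim e(v)$ uncertain arms, and we conclude as in the previous item.\qedhere
\end{itemize}
\end{proof}

\section{The bandit scenario}\label{sec:bandit}

The strategy works in epochs, with $\eps=\rho^{20},\rho^{20}/2,\dots$. The randomness of the first stage is the same in all epochs. During an epoch, each player pulls by default the arm where it ends in the \emph{old run}, which is the run for $2\eps$. Meanwhile the players determine the \emph{new run}, one step at a time.

In the first epoch, all the accuracies that we require exceed $1$, so that epoch takes no rounds. We add to $\Omega$ that the average of the first $N$ samples taken by a player from an arm is always within $\sqrt{\Lambda/N}$ of its mean.

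\subsection{Reading a node}

Let $U$ be a coarse node of level $\ell\ge1$ that fails its test at $s'<s_\ell$. Let $u$ be the highest node above the first leaf of $U$ that passes at $s'$. The \emph{spare} of $U$ at $s'$ is the arm that is in the wide cut $(u,s')$ but not in the cut. By \eqref{eq:delta} and \eqref{eq:central}, it exists and is $2B\eta_{s'}$-central. It is unoccupied in the ideal allocation at the end of temperature $s'$.

If $U$ has a spare at $s'$ in some scenario, then $s'<s_{\ls}$, and so $\eta_{s'}\ge\rho^3\lambda$. In that case the $M_U$-th largest mean of $U$ is within $B\eta_{s'}$ of $\theta$. The players use their estimate of that mean in place of $\theta$.

Fix a grade $g\ge\ell$ and a slack. We call $U$ \emph{calm} at $s'$ if it passes at $s'$ in all scenarios, or if it has the same spare, with the same past, in all of them. By \eqref{eq:far} and the bound on the size of a past,
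\begin{equation}\label{eq:calm}
\mathbb P(U\text{ is not calm at }s'\mid\text{plan})\lesssim\eps n_g/\eta_{s'}.
\end{equation}
The grade is $\ell$ unless we say otherwise.

Samples are collected in \emph{sessions}. In a session, each node $U$ of level $\ell$ has \emph{readers}, who carry distinct names from a public range of size $\lesssim n_\ell$. Each player reads $\lesssim n_\ell$ nodes of level $\ell$. There are two kinds of readers.
\begin{itemize}
\item The \emph{natives} are the players who start in $U$. A native is \emph{interested} at $s'$ if, at the end of temperature $s'$, it holds an arm of $U$ that it estimates to be $\rho^6\eta_{s'}$-central. It may hold this arm in the old run, or in the part of the new run already decided.
\item \emph{Guests} are named for a step and a grade $g$, as explained in Section~\ref{sec:names}. A guest reads all nodes of level at least $g$ that meet a region containing the past of its move. It is interested at all $s'<s$ for a first-stage step at temperature $s$, and at all $s'$ for a second-stage step. A player who made a move in the old run remains a guest for it in every session.
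\end{itemize}

A session treats the levels $\ell$ in decreasing order, and all nodes of one level in parallel. For each $s=4,\dots,s_\ell+2$ in turn, it runs the batches of rounds below. In each round, every node $U$ draws a fresh public \emph{ticket}, which offers some arms to a uniformly random name.
\begin{itemize}
\item First comes a \emph{screening} batch. The ticket offers one uniform arm of $U$, and we regard this arm as \emph{wanted}. The aim is accuracy $\eta_s/\rho^{10}$.
\item Then come \emph{refining} batches, first for tests and then for cuts. There is one for each $j\le\ell$ and each $\delta=2^ir(\ell,j)\le\eta_s/B^3$ with $i\ge0$, in decreasing order of $\delta$. The ticket picks a uniform decision of that kind inside $U$, of level $j$ and temperature $s$. An arm of this decision is \emph{wanted} with slack $a$ if $\mu_i\le a\delta$. Each arm of the decision is offered independently with probability $1/N$. The aim is accuracy $\delta/B^2$.
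\end{itemize}
Here $N=B^C(1+B^j\delta/\eta_s)$. By Lemma~\ref{lem:thin}, we can choose $C$ so that $N$ is at least twice the number of wanted arms. Batches whose aim exceeds $1$ are skipped.

Each batch is run once for every $s'\in\{1,\dots,s-3\}$. Estimates are updated only after all these copies. The copy $s'=s-3$ is \emph{regular}, and the others are \emph{fallback} copies.

A reader \emph{follows} $U$ at $s$ if it followed at all earlier temperatures and one of two conditions holds. Either it is interested at $s-3$, or it is interested at some $s'<s-3$ and finds $U$ not calm at $s'+1$ with slack $50D$.

In a round of copy $s'$, the players apply the three rules below, each using its own estimates. In the first two rules, the player must follow $U$ at $s$.

\paragraph{Visiting.}
A reader uses slack $20D$. It uses the least $s'$ such that $s'=s-3$ or $U$ is not calm at $s'+1$. Thus it finds $U$ calm at $s'$. If $U$ has no spare at $s'$, the reader makes no more visits to $U$, but keeps its other duties. Otherwise it pulls an offered arm $b$ when three conditions hold:
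\begin{itemize}
\item this is the only ticket addressed to it in the round;
\item $b$ is wanted and $\rho^4\eta_{s'}$-central;
\item no other offered arm is wanted with slack $40D$.
\end{itemize}

\paragraph{Hosting.}
Consider the player who holds an offered arm $b$ at the end of temperature $s'$ in the old run. It goes to the spare, unless it is visiting, when three conditions hold:
\begin{itemize}
\item with slack $10D$, the node $U$ is calm at $s'$ and has a spare;
\item $b$ is $\rho^5\eta_{s'}$-central and wanted with slack $30D$, and no other offered arm is wanted with slack $35D$;
\item in a fallback copy, $U$ is not calm at $s'+1$ with slack $30D$.
\end{itemize}

\paragraph{Cancelling.}
Consider a move of the old run, of step $k$ and grade $g$, that comes after the end of temperature $s'$ of the first stage. Its player omits it in this round if its past contains a \emph{threatened} arm at the end of temperature $s'$. Threats are computed with grade $g^+=\max(g,\ell)$ and slack $40D+3k$, and with $\delta$ replaced by $\max(\delta,r(g^+,j))$. In each node $U$ they are as follows.
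\begin{itemize}
\item Nothing is threatened if $U$ has no spare at $s'$ in any scenario. Nothing is threatened in a fallback copy if $U$ is calm at $s'+1$.
\item Otherwise, in a fallback copy with $\ell<g$, all of $U$ is threatened.
\item Otherwise the wanted offered arms are threatened. If there is at least one, so is every arm that is the spare in some scenario.
\end{itemize}

We enlarge the range of names so that a reader gets a second ticket in the same round with probability at most $1/2$. Each batch is made long enough that an eligible arm yields, in expectation, $\Lambda$ times the number of samples needed. We add to $\Omega$ that the needed number is always reached. Since $|U|\lesssim\kappa n_\ell$, $\eta_s\ge\eps n_\ell$ and $\delta\ge\eps B^{2\ell-j-3}$, the lengths of the two kinds of batches are
\begin{equation}\label{eq:length}
\lesssim\frac{\kappa n_\ell^2}{\eta_s^2}\le\frac\kappa{\eps^2}
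\qquad\text{and}\qquad
\lesssim\frac{n_\ell}{n_j}\cdot\frac{Nn_\ell}{\delta^2}\lesssim\frac1{\eps^2}.
\end{equation}

\begin{lem}\label{lem:read}
There is no collision during a session. A reader who follows $U$ through $s$ resolves every decision inside $U$ up to temperature $s$, of level $j$, to radius $r(\ell,j)$. If $U$ passes at some $s'\le s-2$, it also resolves all the later decisions inside $U$.
\end{lem}

\begin{proof}
We use induction over the batches. We also show that after screening at $s$, a follower who has not stopped visiting satisfies
\begin{equation}\label{eq:screen}
|\hat p_i-p_i|\le\rho^{-10}\max(\eta_s,|p_i-\theta|)\qquad\text{for all }i\in U.
\end{equation}
For $s\le3$, all claims hold without samples and nothing is doubtful.

\emph{The rules can be evaluated.} For visitors and hosts, this is the induction hypothesis and Lemma~\ref{lem:sandwich}. A player who may have to cancel is a guest interested at $s'$. If $\ell\ge g$, it can decide whether $U$ is calm at $s'+1$, and it follows $U$ whenever a threat is possible. If $\ell<g$, it has already read the ancestor of $U$ at level $g$. A spare is then possible only if $s'<s_g$, so that reading covered all temperatures up to $s'+3$.

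\emph{There is no collision.} By Lemma~\ref{lem:sandwich} and the order of the slacks, at most one host acts in $U$. Suppose that a host or a visitor acts. Then $U$ fails at $s'$, so only natives are in $U$ at that point of the old run. Since $s'\le s_\ell-1$, the old first stage includes all steps inside $U$ up to $s'$. The moves in the past of the spare are $(10D-1)$-clear for $\eps$, hence $(3D+1)$-clear for $2\eps$. By Lemma~\ref{lem:safe} they were all performed, so the spare is unoccupied.

Suppose that a visitor pulls $b$. The holder of $b$, if there is one, is a native interested at $s'$. It was also interested earlier, because its earlier arms are sources of moves and hence central enough. So it follows $U$, and it hosts.

Whenever a host or a visitor acts, both $b$ and the spare are threatened for all later moves, so nobody else enters them. Threats grow with the grade and the step. Hence the moves that remain still contain their pasts, and Lemma~\ref{lem:safe} applies. Finally, only one reader has the name on the ticket.

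\emph{The accuracy improves.} Arms that are not $\eta_{s-1}$-central already satisfy \eqref{eq:screen}, and screening handles the others. By \eqref{eq:delta}, \eqref{eq:central} and Lemma~\ref{lem:thin}, every decision at temperature $s$ satisfies
\[
|p_i-\theta|\le\rho^3\max(\eta_s,\mu_i).
\]
So \eqref{eq:screen} resolves it to radius $\eta_s/B^3$, and its wanted arms are $\eta_{s-3}$-central. A refining batch samples every arm with $\mu_i\le2\delta$. It therefore improves the radius from $2\delta$ to $\delta$.

Lastly, suppose that $U$ passes at $s'$. By Lemma~\ref{lem:first} and its proof, all later tests inside $U$ pass with margin at least $\eta_{s'}$. All margins from temperature $s'+2$ on are then at least $\eta_{s'}/B$. So \eqref{eq:screen} at $s'+2$ resolves those decisions.
\end{proof}

\begin{lem}\label{lem:session}
A session lasts $\lesssim\kappa/\eps^2$ rounds, and its expected regret is $\lesssim K/\eps$.
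\end{lem}

\begin{proof}
The length follows from \eqref{eq:length}. We may therefore ignore any expected loss of $\lesssim m\eps$ per round. By Proposition~\ref{prop:cost}, this covers the default allocation.

Next we bound the expected number of wanted arms offered in $U$ during one copy of a batch. For a refining batch, Lemma~\ref{lem:gap} and Lemma~\ref{lem:thin} give $\lesssim B^j\delta/(N\eta_s)$ such arms per ticket. Together with \eqref{eq:length}, the total for either kind of batch is
\begin{equation}\label{eq:offers}
\lesssim\frac{\kappa n_\ell}{\eps\eta_s}.
\end{equation}
There are $\lesssim m/n_\ell$ nodes $U$. So we can afford a loss of $\lesssim\eta_s$ for each wanted offered arm. By \eqref{eq:calm}, we can also afford a loss of $\lesssim\eta_{s'}$ per round in each node that is not calm at $s'+1$.

\emph{Hosts and visitors.} In copy $s'$, the spare and the visited arm are within $\lesssim\eta_{s'}$ of $\theta$. So is the default arm of any player interested at $s'$, up to the temperatures of the moves that it failed to make in the two runs. Indeed, both runs follow the same first-stage trajectory, and all later or truncated moves have temperature $\lesssim\eta_{s'}$. The failed moves are covered by Proposition~\ref{prop:cost}.

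A host is interested at $s'$. A visitor has followed $U$ at $s'+3$. So it is interested at $s'$, or at some $s''<s'$ such that $U$ is not calm at $s''+1$. In a fallback copy, nobody acts unless $U$ is not calm at $s'+1$. All these losses are thus of the two affordable kinds.

\emph{Cancellations.} Fix a grade $g$, and apply Lemma~\ref{lem:account} to the old run with the threatened arms marked. At most $\lesssim1$ arms are the spare in some scenario, by Lemma~\ref{lem:thin} and $\eta_{s'}\ge\eps n_{g^+}$.

If $\ell\ge g$, or if the copy is regular and $\delta$ is not replaced, we use item (a). The cost is $\lesssim\eta_{s'}$ for each wanted offered arm. In a regular copy, \eqref{eq:offers} applies. In a fallback copy, a ticket offers at most one wanted arm on average, and $U$ is not calm at $s'+1$.

In the remaining cases $\ell<g$. A threat then requires that $U$ is not calm at grade $g$, or that the decision on the ticket is doubtful at grade $g$. By \eqref{eq:calm} and \eqref{eq:far}, item (b) applies.
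\end{proof}

\subsection{Naming the guests}\label{sec:names}

It remains to give names to the players who may move. We use the following device.

\begin{lem}\label{lem:names}
Suppose that some players hold distinct arms, and that each knows a list containing all of these arms. They can then pick distinct names in a range of size $2\Lambda N'$, or give up. With high probability, no player whose list has at most $N'$ arms gives up.
\end{lem}

\begin{proof}
Draw fresh random maps $f_1,\dots,f_\Lambda:[K]\to[2N']$. The holder of $i$ takes the name $(t,f_t(i))$ for the first $t$ such that no other arm of its list has the same image. If the list is short, each $t$ succeeds with probability at least $1/2$. We add the success event to $\Omega$.
\end{proof}

\paragraph{A first-stage step.}
Let the step have level $\ell$ and temperature $s$, and consider a node $u$ of that level. We first run a session. A native of $u^+$ who followed it through $s$ applies for a name if its current arm is a source of $u$ in some estimated scenario of grade $\ell+1$ and slack $2$. Its list consists of the arms with this property for slack $4$.

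By Lemma~\ref{lem:sandwich}, each list contains the arms of all applicants, and the holder of a true source applies. By Lemma~\ref{lem:first}, the lists have size $\lesssim B^\ell$ and consist of $\rho^3\eta_s$-central arms.

The named players become guests of grade $g=\lceil\ell/2\rceil$, with region $u$. A node of level $j\ge g$ then has $\lesssim n_j$ guests, and each guest reads at most $n_j$ such nodes. After a second session, the guests can test whether their moves are clear.

\paragraph{Studying a fine node.}
Let $|\ell'-\ls|\le2$, $h'\le3\ell'$ and $x=B^{(h'-\ell')_+/2}$. Suppose that some players have distinct names from a range of size $\lesssim x$ in each fine node $v$ of height $h'$. Let $g\le\ell'-2$ satisfy
\begin{equation}\label{eq:grade}
xB^{\max(\ell',\,2\ell'-h')}\lesssim n_g.
\end{equation}
We make these players guests of grade $g$. Their region is the union of the coarse nodes of level $\min(\ell'+3,L)$ that meet $v$, as sets of addresses.

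A fine node of height $h'$ meets at most $B^{(h'-j)_+}$ coarse nodes of level $j$. A coarse node of level $j$ meets at most $B^{\max(j,2j-h')}$ fine nodes of height $h'$. With \eqref{eq:grade} and $x\le B^{\ell'}$, this shows that a node of level $j\ge g$ has $\lesssim n_j$ guests. The region has $\lesssim x^2n_{\ell'}\lesssim n_g^2$ leaves, so each guest reads $\lesssim n_j$ nodes of level $j$.

We end the session with one more screening batch, at level $\ell=\min(\ell'+4,L+1)$ and temperature $s=s_\ell+2$. A ticket now offers each arm of $U$ with probability $1/(B^C\kappa n_\ell)$, and never more than one arm. It is addressed to a uniform name in the fine node of that arm. The aim is accuracy $\eps B^{\ell'-1}\sqrt x$, so the batch lasts
\[
\lesssim\frac{\kappa n_\ell\,x}{\eps^2n_{\ell'}\,x}\lesssim\frac\kappa{\eps^2}
\]
rounds. Since $|v|\lesssim\kappa B^{h'}\lesssim\kappa n_\ell x$, a guest gets a second ticket with probability at most $1/2$ when $C$ is large. As $\eta_s\lesssim\eps n_\ell$, the bound \eqref{eq:offers} still holds. So Lemmas~\ref{lem:read} and~\ref{lem:session} extend to this batch.

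The nodes $U$ fail at $s-3$, unless $U$ is the top and passes. In that case $S_1=S^*$ and $G(0)\ge6\Lambda\eta$ at every second-stage temperature in use. There are then no second-stage moves, and a player who finds this case stops applying for names.

Otherwise the guest has \emph{studied} $v$. It knows the first-stage scenarios in its region, and it knows every $\frac12\rho^7\lambda$-central mean of $v$ to the stated accuracy. For the other arms of $v$, \eqref{eq:screen} tells it on which side of $\theta$ they lie. Their exact means do not matter. Indeed, $S_1$ is $\rho^5\lambda$-correct in every scenario. So the membership of these arms in cuts is forced, and a test passes if one of them is an endpoint of $\Delta$. Lemma~\ref{lem:sandwich} thus extends to second-stage scenarios whose radius is at least the accuracy.

\paragraph{A second-stage step.}
Let the step have height $h$, temperature $\eta=\eta_s$ and cut keys $z$. We repeat the procedure below for each guess $\ell'$ of $\ell(F)$ that satisfies (i) and $h\ge\ell'+5$. We also repeat it for each of the three possible forms of the previous set. These are $S_1$, a cut at height $h$ and temperature $s-1$, and a cut at height $h-4$ and temperature $s$. In the last two cases, let $z'$ and $\eta'$ be the keys and temperature of that cut.

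Put $\lambda'=\eps n_{\ell'}$. A player on a $5\rho^6\lambda'$-central arm follows its ancestors as a native for as long as they have spares. It thus estimates the level of its final node, and this estimate is $\ls$ or $\ls+1$. A player takes part only if it has such an estimate within $1$ of $\ell'$, and it estimates its arm to be $2\rho^6\lambda'$-central.

Each participant first studies the leaf of its current arm. If it has already moved in the second stage, it has done so before. Otherwise we apply Lemma~\ref{lem:names} to the $\lesssim1$ arms of the leaf that lie in $S_1$ in some scenario, with slacks $2$ and $4$ as above.

We then climb through the heights $h'=0,4,\dots,h-4$. Let $v$ have height $h'$, and put $\omega=B^{C+(h'-\ell')_+/2}$ for a large constant $C$. Call an arm $i\in v$ a \emph{$t$-candidate} if it is $t\rho^6\lambda'$-central and, with ranks taken in $v$,
\[
z_i\le z_{(M_v-t\omega)}+t\eta,\qquad z'_i\ge z'_{(M_v+t\omega)}-t\eta'.
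\]
When the previous set is $S_1$, the second inequality is replaced by the condition that $i\in S_1$ in some scenario of slack $t$.

A player continues only if it has studied $v$ to accuracy $\eta/B$, and its scenarios of slack $2$ determine $M_v$ within $\omega$. Its estimated $t$-candidates then lie between the true $(t-1)$-candidates and $(t+1)$-candidates. It applies for a name if it estimates its arm to be a $2$-candidate. Its list consists of the estimated $4$-candidates. So names in $v$ are always distinct. Adding the index of $v$ in $v^+$ gives names in $v^+$, and the named players study $v^+$ with grade $\ell'-2$.

At the end, the remaining players in a node $F$ of height $h$ study $F^+$ with grade $\lceil(h+\ell')/4\rceil$. This grade satisfies \eqref{eq:grade}, and the accuracy is $\eps B^{(h+3\ell')/4}$. A player moves if it finds that $\ell(F)=\ell'$ in all scenarios and that its move is $3k$-clear.

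\begin{lem}\label{lem:climb}
With the correct guesses, the player on the source of a $(3k+1)$-clear second-stage move reaches the end of this procedure.
\end{lem}

\begin{proof}
Conditions (i) and (iii) give it the required accuracy and knowledge of $M_v$. Here we use that the radii of the decisions determining $S_1$ are the same for all grades $g\le\ls$.

By ($\Omega2$) for the sets $H_k$, the new and previous sets differ from $S^*$ in $\lesssim x_{h'}$ arms of $v$. By Lemma~\ref{lem:balance}, their sizes in $v$ are then within $\omega$ of $M_v$, if $C$ is large. Inside $v$, a cut consists of the largest keys. So the source is a $1$-candidate.

The nodes that made these cuts are thin, by Lemma~\ref{lem:second}. For large $C$, it follows that $v$ is $5\omega$-thin at $\eta$ and at $\eta'$. By Lemma~\ref{lem:thin}, the $5$-candidates lie in the difference of two sets that each differ from $S^*\cap v$ in $O(\omega)$ arms. When the previous set is $S_1$, we have $h'\le\ls+O(1)$, and Lemma~\ref{lem:first} gives the same bound. So the lists have size $O(\omega)$, and Lemma~\ref{lem:names} provides a name.
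\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:names}, the new run has the two properties required in Lemma~\ref{lem:safe}. It can therefore serve as the old run of the next epoch. By Lemma~\ref{lem:read}, there is no collision on $\Omega$. The complement of $\Omega$ contributes at most $1$ to the expected regret.

An epoch has $\lesssim1$ sessions, on a public schedule. We pad it with default rounds so that it lasts at least $\kappa/\eps^2$ rounds, except for the first epoch. By Proposition~\ref{prop:cost} and Lemma~\ref{lem:session}, its expected regret is $\lesssim K/\eps$. Every epoch that starts before round $T$ has $1/\eps\le\max(1,2\sqrt{T/\kappa})$. Summing over the epochs gives
\[
\E R_T\lesssim K+\sqrt{mKT}.
\]
If $T\ge\kappa$, the second term dominates. Otherwise $R_T\le mT\le\sqrt{mKT}$. Finally, $B\le16\Lambda^{10}2^{\sqrt{\log_2m}}$.
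\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\gamma=\frac1{100}\min(1,\sqrt{K/(mT)})$. Make each arm good independently with probability $q=m/K\le1/2$. Good arms have mean $1/2+\gamma$, and the others have mean $1/2$. Let $N_i$ be the number of pulls of arm $i$.

By Pinsker's inequality, the laws of the history given that $i$ is good and given that it is not are within $2\gamma\sqrt{\E N_i}$ in total variation. So the expected number of pulls of good arms is at most
\[
q\sum_i\Big(\E N_i+2\gamma T\sqrt{\E N_i}\Big)\le qmT+2q\gamma T\sqrt{mKT}\le0.52\,mT.
\]
The best $m$ arms include $\E\min(m,\mathrm{Bin}(K,q))\ge0.6\,m$ good arms on average. The expected regret is thus at least $0.08\,\gamma mT$.
\end{proof}

\end{document}
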